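\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{A renewal proof of Cessac's theorem\\ on noisy spiking networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cessac associated an explicit transition probability with every finite, discrete-time
network of leaky Integrate-and-Fire neurons with constant inputs and Gaussian noise.
He proved that it has a unique invariant measure, which is an equilibrium state of
Gibbs type. We give a short self-contained proof, for all the parameter values that he
allows. The network forgets its past whenever all neurons fire together, and this yields
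the measure as an explicit series. Existence, uniqueness and the variational principle
then need no continuity estimate. Cessac's transition probability is in general only an
approximation of the network's own, and we show separately that these three
conclusions also hold for the exact one.
\end{abstract}

\section{Introduction}

A neuron adds up the spikes that it receives until its membrane potential reaches a
threshold. It then fires and is reset. Its chance of firing therefore depends on what
the network has done since its own last spike, which may lie arbitrarily far back.
Spike trains thus have unbounded memory, even in simple models, and before computing
their statistics one needs to know that there is exactly one stationary regime.

Cessac \cite{cessac} studied this question for the discrete-time leaky
Integrate-and-Fire network of Soula, Beslon and Mazet \cite{soula}. He wrote down a
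transition probability $g_0$ for the spiking patterns. His main results, Theorems 1
and 2 of \cite{cessac}, state that there is a unique $g_0$-measure for any choice of
synaptic weights, and that it is an equilibrium state for $\log g_0$. The proof rests
on a long estimate of the variations of $g_0$ and $\log g_0$. Existence then comes from
continuity and compactness, uniqueness from the theorem of Johansson and \"Oberg
\cite{jo}, and the variational principle from that of Ledrappier \cite{ledrappier}.
The later review \cite{cmc} also derives existence and uniqueness from the exponential
decay of memory caused by the leak.

Another line of work uses the fact that the memory has variable length. Galves and
L\"ocherbach \cite{gl} treat infinite networks by Kalikow-type decompositions, assuming
frequent spontaneous spikes or weak interactions. On a finite alphabet, Gallo
\cite{gallo} obtains uniqueness by perfect simulation from a reference string.
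Ferreira, Gallo and Paccaut \cite{fgp} give general criteria in terms of limit points
of time averages, and they sketch a renewal argument for existence in their
Section 4.1. C\'enac, Chauvin, Paccaut and Pouyanne \cite[Section 4.1]{ccpp} compute the
stationary measure of a binary renewal chain, the ``infinite comb'', directly; see
\cite{ccnpp} for general context trees. In a continuous-time model, Robert and Touboul
\cite{rt} obtain regeneration by letting the neurons fire in turn.

In this paper we use a single spiking pattern, the one in which all neurons fire at
once. Under $g_0$ it has probability bounded below, and it erases the past. Both facts
can be read off the definition. Once they are noticed, existence and uniqueness could be
deduced from general criteria such as \cite[Theorem 2]{fgp}, but no such theorem is
needed. Cutting the past at the last occurrence of this pattern forces a formula for the
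measure, and a telescoping sum shows that the formula works.

The tools are classical. The formula is the cycle formula associated with Kac
\cite{kac}, and the closest earlier computation is that of \cite{ccpp}, which covers
the case of one neuron. For the variational principle we write out Ledrappier's
argument, and for the Gibbs property the usual bounded distortion argument
\cite{bowen}. Our contribution is to reduce Cessac's theorem to these few steps. From
outside we use only textbook measure theory: Kolmogorov's extension theorem, the
Radon--Nikodym theorem, martingale convergence and Jensen's inequality.

Section \ref{Sdef} defines the model and checks the two facts above. Section \ref{Seq}
proves Cessac's two theorems and then the Gibbs property. Section \ref{Sexact} is a
supplement, which that proof does not use. It explains why $g_0$ is not the exact
transition probability of the network, and it applies the same method to the exact one.

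\section{Definitions and preliminary results}\label{Sdef}

\subsection{Model definition.}

As in \cite{cessac}, the parameters are a number of neurons $N\ge1$, a leak rate
$\gamma\in[0,1)$, a threshold $\theta>0$, a noise amplitude $\sigma_B>0$, and arbitrary
real synaptic weights $W_{ij}$ and constant inputs $I_i$. A \emph{spiking pattern} is an
element $a$ of $\cA=\{0,1\}^N$. Put
\[
J_i(a)=I_i+\sum_{j=1}^N W_{ij}a_j,\qquad M=\max_{i,a}|J_i(a)|.
\]
Neuron $i$ fires at time $t$, written $\omega_i(t)=1$, if its membrane potential
satisfies $V_i(t)\ge\theta$. Otherwise $\omega_i(t)=0$. The dynamics is
\begin{equation}\label{dyn}
V_i(t+1)=\gamma\,(1-\omega_i(t))\,V_i(t)+J_i(\omega(t))+\sigma_BB_i(t),
\end{equation}
where the $B_i(t)$ are independent standard Gaussian variables. We write
$\pi(x)=P(B_i(t)\ge x)$.

\subsection{Histories, blocks and volleys.}

A \emph{history} is a sequence $\omega=(\omega(t))_{t\le0}$ of patterns, and $X$ is the
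set of histories with its product $\sigma$-algebra. A \emph{block} $w$ is a finite,
possibly empty, sequence of patterns, of length $|w|$. The history $\omega w$ is
obtained by appending $w$ to the right of $\omega$, and $Ew=\{\omega w:\omega\in E\}$
for $E\subset X$. The cylinder $[w]=Xw$ consists of the histories ending in $w$. The
shift $T$ deletes the latest pattern: $T(\omega a)=\omega$.

We call the pattern $\one=(1,\dots,1)$ a \emph{volley}. Let $\cU$ be the set of blocks
with no volley, including the empty block, and let $D$ be the set of histories with no
volley. Locating the last volley before $w$ gives the partition
\begin{equation}\label{partition}
[w]=Dw\ \sqcup\ \bigsqcup_{u\in\cU}[\one uw].
\end{equation}

\subsection{The transition probability.}

Let $\tau_i(\omega)=\sup\{l\le0:\omega_i(l)=1\}$ be the last firing time of neuron $i$,
equal to $-\infty$ if it never fired. With the convention $0^0=1$, put
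\begin{equation}\label{Csigma}
C_i(\omega)=\sum_{l=\tau_i(\omega)}^0\gamma^{-l}J_i(\omega(l)),\qquad
\sigma_i^2(\omega)=\sigma_B^2\sum_{l=\tau_i(\omega)}^0\gamma^{-2l},\qquad
y_i(\omega)=\frac{\theta-C_i(\omega)}{\sigma_i(\omega)}.
\end{equation}
Cessac's probability of the pattern $a$ after the history $\omega$ is
\cite[eq.~(22)]{cessac}
\begin{equation}\label{g0}
g_0(\omega a)=\prod_{i=1}^N\Big[a_i\,\pi(y_i(\omega))+(1-a_i)\big(1-\pi(y_i(\omega))\big)\Big].
\end{equation}
This is a \emph{$g$-function}, that is, a measurable map $g:X\to[0,1]$ with
$\sum_{a}g(\omega a)=1$ for all $\omega$.

\begin{proposition}\label{PAB}
For all values of the parameters, $g=g_0$ has the following properties.
\begin{itemize}
\item[\rm(A)] There is $\eps>0$ such that $g\ge\eps$ on $X$.
\item[\rm(B)] For every block $v$ and pattern $a$, the value $g(\omega\one va)$ does not
depend on $\omega$.
\end{itemize}
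\end{proposition}

\begin{proof}
We have $|C_i|\le M/(1-\gamma)$ and $\sigma_i\ge\sigma_B$. Hence
$|y_i|\le b:=(\theta+M/(1-\gamma))/\sigma_B$, and (A) holds with $\eps=\pi(b)^N$.
In the history $\omega\one v$ every neuron fires at the displayed volley, so the sums
\eqref{Csigma} involve only the block $\one v$. This gives (B).
\end{proof}

\section{The equilibrium state}\label{Seq}

In Sections \ref{Selem} and \ref{Smain}, $g$ is any $g$-function satisfying (A) and (B).

\subsection{Definitions and an elementary identity.}\label{Selem}

\begin{definition}
A probability measure $\mu$ on $X$ is a \emph{$g$-measure} if, for every pattern $a$ and
every measurable set $E$,
\begin{equation}\label{gmeasure}
\mu(Ea)=\int_Eg(\omega a)\,d\mu(\omega).
\end{equation}
\end{definition}

This is the equation $\mathcal L_g^*\mu=\mu$ of \cite{cessac}, where
$\mathcal L_gf(\omega)=\sum_ag(\omega a)f(\omega a)$. Both sides of \eqref{gmeasure} are
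finite measures in $E$, so it is enough to check it on cylinders. Summing over $a$ shows
that a $g$-measure is $T$-invariant.

By (B) we can give each block the weight
\begin{equation}\label{weights}
p(a^1\cdots a^n)=\prod_{k=1}^ng(\omega\one a^1\cdots a^k),\qquad p(\emptyset)=1,
\end{equation}
which does not depend on $\omega$. It is the probability of seeing that block just after
a volley. Directly from \eqref{weights}, we have $\sum_ap(wa)=p(w)$ and
$p(u\one w)=p(u\one)\,p(w)$.

\begin{proposition}\label{Pcycle}
The sum $L=\sum_{u\in\cU}p(u)$ is at most $1/\eps$, and for every block $w$,
\begin{equation}\label{cycle}
\sum_{u\in\cU}p(u\one w)=p(w).
\end{equation}
\end{proposition}

\begin{proof}
Let $s_n$ be the total weight of the blocks of length $n$ in $\cU$. Then $s_0=1$ and
\[
s_n-s_{n+1}=\sum_{u\in\cU,\ |u|=n}p(u\one)\ \ge\ \eps s_n.
\]
Summing over $n$ gives $\eps L\le1$. In particular $s_n\to0$, so the same sum gives
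$\sum_{u\in\cU}p(u\one)=1$. Multiply this by $p(w)$.
\end{proof}

\subsection{The main results.}\label{Smain}

\subsubsection{Existence and uniqueness of the $g$-measure.}

\begin{theorem}\label{Tunique}
Let $g$ be $g_0$, with any values of the parameters, or any other $g$-function
satisfying {\rm(A)} and {\rm(B)}. There is exactly one $g$-measure $\mu$, and it is
given by
\begin{equation}\label{formula}
\mu[w]=\frac1L\sum_{u\in\cU}p(uw).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Uniqueness.} Let $\mu$ be a $g$-measure. Since $T^{-1}D=D\sqcup D\one$, invariance
and \eqref{gmeasure} give $0=\mu(D\one)\ge\eps\mu(D)$. So $D$ is null, and so is
$Dw\subset T^{-|w|}D$. By \eqref{gmeasure}, (B) and induction on $|v|$, we have
$\mu[\one v]=\mu[\one]\,p(v)$ for every block $v$. The partition \eqref{partition} now
gives $\mu[w]=\mu[\one]\sum_{u\in\cU}p(uw)$. Taking $w$ empty shows that
$\mu[\one]=1/L$.

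\emph{Existence.} Call $m(w)$ the right-hand side of \eqref{formula}, so that
$m(\emptyset)=1$. We have
\[
m(\one w)=\frac{p(w)}L,\qquad \sum_{a\ne\one}m(aw)=m(w)-\frac{p(w)}L.
\]
The first identity is \eqref{cycle}. The second holds because the blocks $ua$, with
$u\in\cU$ and $a\ne\one$, run once through the nonempty blocks of $\cU$. Hence
$\sum_am(aw)=m(w)$, and Kolmogorov's theorem gives a probability measure $\mu$ with
$\mu[w]=m(w)$. The masses $\mu[\one uw]=p(uw)/L$ add up to $\mu[w]$, so $Dw$ is null by
\eqref{partition}. On $[\one uw]$ the function $\omega\mapsto g(\omega a)$ is the
constant $p(uwa)/p(uw)$. Therefore
\[
\int_{[w]}g(\omega a)\,d\mu(\omega)=\frac1L\sum_{u\in\cU}p(uwa)=\mu[wa].\qedhere
\]
\end{proof}

\subsubsection{The variational principle.}

The entropy of a $T$-invariant probability measure $\nu$ is
\[
h(\nu)=\limsup_{n\to\infty}\frac{H_n}n,\qquad H_n=-\sum_{|w|=n}\nu[w]\log\nu[w],
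\]
with $0\log0=0$.

\begin{definition}
The \emph{pressure} of a bounded measurable potential $\psi$ is the supremum of
$h(\nu)+\nu(\psi)$ over the $T$-invariant probability measures $\nu$. A measure that
attains it is an \emph{equilibrium state}.
\end{definition}

\begin{theorem}\label{Tequil}
For $g$ as in Theorem \ref{Tunique}, the measure \eqref{formula} is an equilibrium state
for $\psi=\log g$. It is the only one, and the pressure is zero.
\end{theorem}

\begin{proof}
We follow Ledrappier's argument \cite{ledrappier}. Let $\nu$ be invariant. The measures
$E\mapsto\nu(Ea)$ add up to $\nu$, so they have densities $q_a\ge0$ with respect to
$\nu$, and $\sum_aq_a=1$. The conditional expectation $q_a^{(n)}$ of $q_a$ given the
last $n$ patterns equals $\nu[wa]/\nu[w]$ on each non-null cylinder $[w]$ with $|w|=n$.
Consequently
\[
H_{n+1}-H_n=-\int\sum_aq_a^{(n)}\log q_a^{(n)}\,d\nu.
\]
By martingale convergence, $q_a^{(n)}\to q_a$ almost everywhere. Bounded convergence and
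averaging over $n$ give $h(\nu)=-\int\sum_aq_a\log q_a\,d\nu$. By the definition of
$q_a$, we also have $\nu(\psi)=\int\sum_aq_a(\omega)\log g(\omega a)\,d\nu(\omega)$. Thus
\[
h(\nu)+\nu(\psi)=-\int\sum_aq_a(\omega)\log\frac{q_a(\omega)}{g(\omega a)}\,d\nu(\omega).
\]
By Jensen's inequality the sum under the integral is nonnegative, and it vanishes
exactly when the probability vectors $(q_a(\omega))_a$ and $(g(\omega a))_a$ coincide.
So $h(\nu)+\nu(\psi)\le0$, with equality if and only if $\nu$ satisfies
\eqref{gmeasure}. By Theorem \ref{Tunique} this happens precisely for $\nu=\mu$.
\end{proof}

This completes the proof of Theorems 1 and 2 of \cite{cessac}.

\subsection{Consequences.}

We now take $g=g_0$ and $\psi=\log g_0$.

\subsubsection{Entropy.}

There are at least two patterns, so (A) gives $g_0\le1-\eps$. Hence
$h(\mu)=-\mu(\psi)\ge-\log(1-\eps)>0$.

\subsubsection{Gibbs state.}

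Write $S_n\psi=\sum_{k=0}^{n-1}\psi\circ T^k$.

\begin{proposition}\label{PGibbs}
There is a constant $c\ge1$ such that, for every block $w$ and every $\omega\in[w]$,
\begin{equation}\label{Gibbs}
c^{-1}\le\frac{\mu[w]}{\exp S_{|w|}\psi(\omega)}\le c.
\end{equation}
\end{proposition}

\begin{proof}
The vector $z(\omega)=(C_i(\omega),\sigma_i^2(\omega))_{i=1}^N$ lies in the compact box
$Q$ defined by $|C_i|\le M/(1-\gamma)$ and
$\sigma_B^2\le\sigma_i^2\le\sigma_B^2/(1-\gamma^2)$. By \eqref{Csigma},
\[
C_i(\omega a)=\gamma(1-a_i)C_i(\omega)+J_i(a),\qquad
\sigma_i^2(\omega a)=\gamma^2(1-a_i)\sigma_i^2(\omega)+\sigma_B^2,
\]
so appending a pattern contracts $z$ by a factor at most $\gamma$. For each $a$,
\eqref{g0} expresses $\psi(\omega a)$ as a function of $z(\omega)$ which is smooth near
$Q$, hence Lipschitz on $Q$. So there is $K$ such that
\begin{equation}\label{variation}
|\psi(\omega va)-\psi(\omega'va)|\le K\gamma^{|v|}
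\end{equation}
for all $\omega,\omega',v,a$. Thus $S_{|w|}\psi$ varies by at most $K/(1-\gamma)$ on
$[w]$. Iterating \eqref{gmeasure} gives
$\mu[w]=\int\exp S_{|w|}\psi(\omega'w)\,d\mu(\omega')$, and \eqref{Gibbs} follows with
$c=e^{K/(1-\gamma)}$.
\end{proof}

\noindent\textbf{Remark.} By \eqref{variation}, $\psi$ has summable variations, so it is
a regular potential in the sense of \cite{cessac}. Theorems \ref{Tunique} and
\ref{Tequil} did not use this.

\section{Exact raster plot statistics}\label{Sexact}

\subsection{The exact transition probability.}

Formula \eqref{g0} is obtained in \cite{cessac} by treating the potentials as Gaussian
given the past spikes. However, the silence of a neuron carries information about its
noise. Take $N=1$ and $\gamma>0$, with a spike at time $0$ and none at time $1$. The
probability of a spike at time $2$ is the mean of
$\pi\big((\theta-I_1-\gamma V_1(1))/\sigma_B\big)$ conditioned on $V_1(1)<\theta$.
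Formula \eqref{g0} gives the same mean without this conditioning, which is strictly
larger because the function increases strictly with $V_1(1)$. For a conductance-based
model, Cofr\'e and Cessac \cite[Section 4.3.2]{cc} already present the Gaussian step as
an approximation.

Section \ref{Seq} is unaffected, since it takes \eqref{g0} as the definition of $g_0$.
To describe the spikes of \eqref{dyn} itself, we need another $g$-function.

Let $P_\one$ be the law of $(V(t))_{t\ge1}$ after a volley at time $0$. It does not
depend on $V(0)$, because $V(1)=J(\one)+\sigma_BB(0)$. Put
$p_*(w)=P_\one\big(\omega(1)\cdots\omega(|w|)=w\big)$, which is positive, and define
\begin{equation}\label{gstar}
g_*(\omega\one ua)=\frac{p_*(ua)}{p_*(u)}\quad(\omega\in X,\ u\in\cU),\qquad
g_*(\omega a)=2^{-N}\quad(\omega\in D).
\end{equation}
The second formula is a convention on a set that will have probability zero. The Markov
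property of $V$ gives $p_*(v\one w)=p_*(v\one)p_*(w)$, so the first formula holds for all
blocks $u$. Hence $g_*$ is a $g$-function satisfying (B), and its weights
\eqref{weights} are $p_*$.

\subsection{Elementary bounds.}

Property (A) now needs an argument, since the potentials are not bounded below.

\begin{proposition}\label{Pquasi}
There is $\kappa\ge1$ such that, for all blocks $v$ and $w$,
\[
\kappa^{-1}p_*(v)\,p_*(w)\le p_*(vw)\le\kappa\,p_*(v)\,p_*(w).
\]
\end{proposition}

\begin{proof}
\emph{A moment bound.} Condition $P_\one$ on the spikes being $a(1),\dots,a(n)$, and put
$a(0)=\one$. Fix $i$ and let $x_t=V_i(t)-\theta$. Put $\gamma_t=\gamma(1-a_i(t))$ for
$0<t<n$ and $\gamma_0=\gamma_n=0$; terms with coefficient $\gamma_0$ or $\gamma_n$ are
omitted below. The conditional density factorizes over the neurons. That of
$(x_1,\dots,x_n)$ is supported on an orthant, where it is proportional to
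$\exp\big(-\sum_{t=1}^nr_t^2/(2\sigma_B^2)\big)$, with
\[
r_t=x_t-\gamma_{t-1}x_{t-1}-b_t,\qquad
b_t=J_i(a(t-1))-(1-\gamma_{t-1})\theta,\qquad |b_t|\le M+\theta.
\]
Integration by parts in $x_t$ gives
\[
\E\big[x_t\,(r_t-\gamma_tr_{t+1})\big]=\sigma_B^2,
\]
the boundary term being killed by the factor $x_t$. Choose $t\in\{1,\dots,n\}$ so that
$R=(\E x_t^2)^{1/2}$ is largest. Expanding and using the Cauchy--Schwarz inequality,
\[
(1+\gamma_t^2-\gamma_t-\gamma_{t-1})R^2\le2(M+\theta)R+\sigma_B^2.
\]
The coefficient of $R^2$ is at least $(1-\gamma)^2$, since
$\gamma_{t-1},\gamma_t\in\{0,\gamma\}$. Hence $R\le R_0$, for a constant $R_0$ that
depends only on the parameters.

\emph{Comparison of densities.} We may assume that $v$ and $w$ are nonempty. Let $f_v$
be the density of $(V(1),\dots,V(|v|))$ under $P_\one$, multiplied by the indicator that
the spikes form $v$. Thus $\int f_v=p_*(v)$. Write \eqref{dyn} as
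$V(t+1)=F(V(t))+\sigma_BB(t)$, and let $\varphi$ be the density of $\sigma_BB(t)$. For
paths $Y$ and $Y'$ of lengths $|v|$ and $|w|$,
\[
f_{vw}(Y,Y')=\Lambda\,f_v(Y)f_w(Y'),\qquad
\Lambda=\frac{\varphi\big(Y'(1)-F(Y(|v|))\big)}{\varphi\big(Y'(1)-J(\one)\big)}.
\]
Let $G$ be the set where the $2N$ coordinates of $Y(|v|)$ and $Y'(1)$ are all within
$2\sqrt N R_0$ of $\theta$. Since $F$ is bounded on bounded sets, we have
$\lambda^{-1}\le\Lambda\le\lambda$ on $G$, with $\lambda$ independent of $v$ and $w$. By
the moment bound and Chebyshev's inequality, $G$ carries at least half of each of the
integrals $\int f_{vw}$ and $\int f_vf_w$. Each of these integrals is therefore at most
$\kappa=2\lambda$ times the other.
\end{proof}

\subsection{The stationary regime.}

\begin{theorem}\label{Texact}
For all values of the parameters, the Markov chain \eqref{dyn} has a unique invariant
probability measure. In the stationary regime, the law $\mu_*$ of the spike history is
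given by \eqref{formula} with the weights $p_*$. It is the unique $g_*$-measure and the
unique equilibrium state for $\psi_*=\log g_*$. The bounds \eqref{Gibbs} hold for
$\mu_*$ and $\psi_*$, with one constant, at every history containing infinitely many
volleys, and hence $\mu_*$-almost everywhere.
\end{theorem}

\begin{proof}
Proposition \ref{Pquasi} gives $p_*(ua)/p_*(u)\ge p_*(a)/\kappa$, so $g_*$ satisfies
(A). Theorems \ref{Tunique} and \ref{Tequil} apply. Let $\mu_*$ be the resulting measure
and $L_*$ its normalizing constant.

Under $P_\one$, the time $\zeta\ge1$ of the first volley has mean
$\sum_{u\in\cU}p_*(u)=L_*$. So
\[
\rho(A)=\frac1{L_*}\sum_{n\ge1}P_\one\big(V(n)\in A,\ \zeta\ge n\big)
\]
is a probability measure on $\mathbb R^N$. It counts visits at the times
$1,\dots,\zeta$, and its image under one step of the chain counts visits at the times
$2,\dots,\zeta+1$. Since $V(\zeta+1)$ has the law of $V(1)$, the measure $\rho$ is
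invariant.

Conversely, let $(V(t))_{t\in\mathbb Z}$ be any stationary version of the chain, and let
$\nu$ be the law of its spike history. Invariance gives $\nu(D\one)=0$, as before. From
every state a volley has positive probability at the next step, so $\nu(D)=0$.
Decomposing according to the last volley before time $0$ shows that $V(0)$ has law
$\nu[\one]L_*\rho$. This law is therefore $\rho$, and $\nu[\one]=1/L_*$. The Markov
property gives $\nu[\one v]=p_*(v)/L_*$, and \eqref{partition} then gives $\nu=\mu_*$.

Finally, if $\omega\in[w]$ contains infinitely many volleys, then $\omega\in[\one uw]$
for some $u\in\cU$, and $\exp S_{|w|}\psi_*(\omega)=p_*(uw)/p_*(u)$. By Proposition
\ref{Pquasi} and \eqref{formula}, this number and $\mu_*[w]$ are both within a factor
$\kappa$ of $p_*(w)$. So \eqref{Gibbs} holds with $c=\kappa^2$. The remaining histories
form the null set $\bigcup_{n\ge0}T^{-n}D$.
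\end{proof}

\section{Discussion and conclusion}

The model loses memory in two ways, gradually through the leak and at once through the
reset. The proof in \cite{cessac} measures the first. Using the second replaces the
variation estimate, the compactness argument and the Johansson--\"Oberg theorem by the
partition \eqref{partition} and the identity \eqref{cycle}. It also gives a formula for
the measure.

\subsection{Other firing rules.}

Theorems \ref{Tunique} and \ref{Tequil} use the leak and the Gaussian tail only to obtain
(A). They therefore apply to any finite network with a time-independent rule under which
the neurons fire independently given the past, each with a probability that stays away
from $0$ and $1$ and depends only on the patterns from its own last spike onward.

\subsection{Limits of the method.}

The constant $\eps=\pi(b)^N$ is exponentially small in $N$, so \eqref{formula} is not a
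practical way to compute in large networks. Property (B) also needs a complete reset.
It fails in general for partial resets, and for conductances that remember spikes emitted
before the last firing time, as in \cite{cc}. We make no claim about those models.

\end{document}
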